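# An Area Law for Approximately Equivariant Block Shrinkage on SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

Needlet networks shrink one Fourier coefficient at a time, which breaks rotation equivariance. This paper determines how many coefficients an activation must process jointly in order to be both nonlinear and nearly equivariant. We allow any orthonormal basis, any number of channels, and an arbitrary function on each block of at most $b$ coefficients. For every representation of SO(3) whose irreducible components have dimension at least $2b$, the least ratio of equivariance error to nonlinearity, in Gaussian mean square, has exact order $b^{-1/2}$. The constants do not depend on the bandwidth, and an explicit 1-Lipschitz block shrinkage attains the rate. In the Wigner basis, by contrast, the ratio is at least $1-O(\ell^{-1/4})$ at degree $\ell$, for networks of any depth. For a compact connected semisimple Lie group the optimal rate is $b^{-1/d+o(1)}$, where $d$ is the least codimension of a proper closed subgroup.

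## 1 Introduction

Signals on the sphere and on the rotation group are usually convolved in the Fourier domain, where rotations act by Wigner matrices. The activation is harder to place. Applying it on a spatial grid costs two transforms and causes aliasing, which is reduced by oversampling (Cobb et al., 2021; Franzen & Wand, 2021). The needlet network NES of Yi et al. (2022) avoids this cost by soft-thresholding the high-pass Fourier coefficients directly.

Yi et al. bound the resulting equivariance error by the energy of the high pass. That energy also bounds the entire effect of the shrinkage. Their estimate therefore leaves open whether the error is small *compared with the nonlinearity it buys*. At the other extreme, shrinking the norm of all $2\ell+1$ coefficients of degree $\ell$ is exactly equivariant (Worrall et al., 2017; Weiler et al., 2018). Block thresholding (Hall et al., 1998; Cai, 1999) lies between the two, which suggests a question.

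> If the basis may be chosen freely and no oversampling is allowed, how large must the blocks be for an activation to be nonlinear and nearly equivariant?

The closest general results concern exact equivariance. Wood & Shawe-Taylor (1996) and Pacini et al. (2024) classify the representations that commute with pointwise activations. For connected compact groups, only trivial representations remain. Aiello (2026) shows that a piecewise linear map equivariant under such a group is affine when its domain has no nonzero fixed vector. These theorems do not exclude errors that tend to zero as the bandwidth grows.

This paper shows that the optimal ratio of error to nonlinearity has order $b^{-1/2}$ for blocks of size $b$. A ratio $\varepsilon$ therefore needs blocks of size about $\varepsilon^{-2}$, unless the blocks are already comparable to a whole degree, and that size suffices at every bandwidth. We call this an *area law*: an optimal block behaves like a planar cell of area $b$, and the error comes from its boundary.

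The lower bound has three steps. A nearly equivariant activation yields a signal whose rotations mostly lie in single blocks. The blocks then define an invariant pseudometric on SO(3), which must grow at least quadratically for topological reasons. This growth forces many nearly independent vectors into one block.

## 2 Blockwise Activation Framework

Let $G$ be a compact group with Haar probability measure $\mu$. Representations are real, orthogonal and finite-dimensional unless stated otherwise. We write $n(V)$ for the least dimension of a nonzero invariant subspace of $V$.

The irreducible representations of SO(3) are the spaces $H_\ell$ of real spherical harmonics, of dimension $2\ell+1$. A high-pass needlet band on $\mathbb S^2$ or SO(3) that starts at degree $\ell_0$ has $n(V)=2\ell_0+1$.

### 2.1 Characterization of Blockwise Activations

A *block system* $\mathcal P=(P_i)$ on $V$ is a finite family of mutually orthogonal projections with sum $I$. Its *size* is the largest rank. A signal with $c$ channels lies in $U=V\otimes\mathbb R^c$, where we write $P_i$ for $P_i\otimes I$.

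**Definition 2.1.** A map $F$ from $U$ to a representation $W$ is *$\mathcal P$-blockwise* if $W$ has a block system $(P_i')$ such that $P_i'F(x)$ depends only on $P_ix$, for every $i$.

The functions may differ between blocks and may mix channels. The output blocks may have any size. If blocks are chosen within each $H_\ell$, then convolutions, needlet filters and spectral pooling are all blockwise, with the columns of a Wigner coefficient matrix counted as channels. A network of any depth that keeps the same blocks is then a single blockwise map.

Let $x$ be standard Gaussian in $U$, let $g$ be Haar distributed, and assume $\mathbb E\|F(x)\|^2<\infty$. The *equivariance error* and the *nonlinearity* of $F$ are

$$
\mathcal E(F)=\tfrac12\,\mathbb E\|F(gx)-gF(x)\|^2,\qquad
\mathcal N(F)=\min_{A\ \mathrm{affine}}\mathbb E\|F(x)-A(x)\|^2 .
$$

These are the squared distances from $F$ to the equivariant maps and to the affine maps. Define

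$$
\gamma(\mathcal P)=\inf \frac{\mathcal E(F)}{\mathcal N(F)},
$$

where the infimum runs over all $c$, all $W$, and all $\mathcal P$-blockwise $F$ with $\mathcal N(F)>0$. This ratio is governed by how well one orbit fits inside the blocks, as measured by

$$
\kappa(\mathcal P)=\max_{v\in V,\ \|v\|=1}\ \mathbb E_g\sum_i\|P_i\,gv\|^4 .
$$

**Proposition 2.1.** *For every compact group and every block system,*

$$
1-\kappa(\mathcal P)^{1/2}\le\gamma(\mathcal P)\le 1-\kappa(\mathcal P)^3 .
$$

In particular, $\frac12(1-\kappa)\le\gamma\le3(1-\kappa)$. The proof is in Appendix A.

### 2.2 Sectoral Block Shrinkage

Fix $\ell\ge1$, put $n=2\ell+1$, and let $1\le b\le n$. For $z\in\mathbb S^2$, let $E_z$ project $H_\ell$ onto the plane of *sectoral harmonics* about the axis $z$. This plane is spanned by the real and imaginary parts of the rotated harmonic $Y_\ell^\ell$, the spin coherent state of Radcliffe (1971). With $dz$ the normalized area, Schur's lemma gives $\frac n2\int E_z\,dz=I$.

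**Cells.** Put $s=\sqrt{b/(3n)}$. Cut the sphere along the cubical grid of side $s$ with vertices $s\mathbb Z^3$, and merge each piece with its antipode. For the resulting cells $C_i$, set

$$
\Lambda_i=\frac n2\int_{C_i}E_z\,dz .
$$

**Blocks.** Diagonalize each $\Lambda_i$ and collect all eigenpairs $(a_j,u_j)$ with $a_j>1/2$. If there are more than $n$, keep the $n$ largest. Let $X$ have columns $\sqrt{a_j}\,u_j$, and take a polar decomposition $X=O|X|$ in which $O$ has orthonormal columns $o_j$. Let $P_i$ project onto the span of those $o_j$ that came from $\Lambda_i$. Complete the system with rank-one blocks, to which we assign empty cells. This is the orthogonalization procedure of de la Salle (2021), which builds on Kempe & Vidick (2011).

**Shrinkage Function.** For $\lambda>0$, put $S_\lambda(y)=(1-\lambda/\|y\|)_+\,y$ and define

$$
F_\lambda(x)=\sum_iP_i\,\frac n2\int_{C_i}S_\lambda(E_zP_ix)\,dz. \tag{1}
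$$

### 2.3 Rotation Equivariance Error

**Theorem 2.1 (Area law).** *There is an absolute constant $C$ such that, for every integer $b\ge1$ and every representation $V$ of* SO(3) *with $n(V)\ge2b$,*

$$
\frac1{2000\sqrt b}\ \le\ \inf_{\operatorname{size}(\mathcal P)\le b}\gamma(\mathcal P)\ \le\ \frac C{\sqrt b}.
$$

The lower bound covers bases that mix different degrees. For $b=1$ it excludes nearly equivariant pointwise activations in every orthonormal basis, uniformly in the dimension. Some condition on $n(V)$ is necessary, since a block equal to an irreducible component supports an exactly equivariant norm shrinkage. The lower bound is proved in Appendix B.

The map (1) attains the upper bound, and its error estimate does not require Gaussian signals.

**Theorem 2.2.** *The map $F_\lambda$ is 1-Lipschitz and blockwise for a system of size at most $b$. For every square-integrable random signal $x\in H_\ell$ with rotation-invariant law,*

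$$
\max_{g\in \mathrm{SO}(3)}\mathbb E\|F_\lambda(gx)-gF_\lambda(x)\|^2\le\frac{2048}{\sqrt b}\,\mathbb E\|x\|^2 .
$$

*Moreover, $\mathcal N(F_\lambda)\ge c_\lambda(2\ell+1)$ whenever $b\ge b_\lambda$, where $c_\lambda>0$ and $b_\lambda$ depend only on $\lambda$.*

The proof is in Appendix C. To deduce the upper bound in Theorem 2.1, apply $F_1$ on each summand of an orthogonal decomposition of $V$ into irreducibles. Both $\mathcal E$ and $\mathcal N$ add over the summands. For $b<b_1$, use $\gamma\le1$.

## 3 Applications

### 3.1 Shrinkage in the Wigner Basis

**Setup.** For $m\ge0$, let $P_m$ project onto all coefficients of order $\pm m$, across all degrees. For a Wigner coefficient matrix, the order is the row index, on which rotations act. Every equivariant linear map preserves these blocks, and so does entrywise shrinkage. Hence any stack of the needlet convolution, shrinkage and spectral pooling layers of Yi et al. is blockwise for this system, provided that no spatial activation is inserted.

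**Theorem 3.1.** *Suppose that $V$ contains only degrees $\ell\ge\ell_0$. Every map $F$ that is blockwise for $(P_m)$ satisfies*

$$
\mathcal E(F)\ge\Big(1-\frac{\sqrt2}{(2\ell_0+1)^{1/4}}\Big)\mathcal N(F).
$$

*The same holds if $\mathcal E$ and $\mathcal N$ are computed for a centered isotropic Gaussian signal with any power spectrum.*

**Result.** On a high band, the equivariance error of such a network is essentially as large as its nonlinearity, whatever its depth, width, filters and thresholds. This is consistent with the estimate of Yi et al., because both quantities are small for smooth signals. Theorem 2.2 separates the two using blocks of bounded size in a different basis. The proof of Theorem 3.1 is in Appendix D.

### 3.2 Other Symmetry Groups

**Setup.** Let $G$ be a nontrivial compact connected semisimple Lie group, and let $d$ be the least codimension of a proper closed subgroup. Let $\gamma_G(b)$ be the infimum of $\gamma(\mathcal P)$ over all $V$ with $n(V)\ge2b$ and all block systems of size at most $b$.

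**Theorem 3.2.** *As $b\to\infty$, we have $\gamma_G(b)=b^{-1/d+o(1)}$.*

**Result.** The exponent is set by the smallest nontrivial homogeneous space of $G$. This explains why the three-dimensional group SO(3) has exponent $1/2$. The proof, in Appendix E, uses the measure doubling theorem of Machado (2024), which extends that of Jing et al. (2023) for SO(3).

## 4 Conclusion

An activation on orthogonal blocks of $b$ high-pass coefficients has equivariance error at least a constant times $b^{-1/2}$ times its nonlinearity. Sectoral block shrinkage attains this order at every bandwidth.

The lower bound concerns white Gaussian input and a fixed block system. It does not cover redundant frames or networks that change blocks between layers. The constants are not optimized, and for general groups the rate is determined only up to a factor $b^{o(1)}$.

## A Reduction to a Single Orbit

Write $P_i^g=g^{-1}P_ig$. For independent Haar elements $g_1,\dots,g_k$ and a word $\omega=(i_1,\dots,i_k)$, put

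$$
A_\omega=P_{i_k}^{g_k}\cdots P_{i_1}^{g_1}.
$$

Summing over $i_1$, then $i_2$, and so on gives

$$
\sum_\omega A_\omega A_\omega^*=I. \tag{2}
$$

We first bound an operator of the kind that appears in monogamy-of-entanglement games (Tomamichel et al., 2013). The use of a third party and sequential measurements to extract classical behavior goes back to Kempe et al. (2011).

**Lemma A.1.** *The operator $\bar Q=\mathbb E_g\sum_i(P_i')^g\otimes P_i^g\otimes P_i^g$ on $W\otimes U\otimes U$ has norm at most $\sqrt\kappa$.*

*Proof.* Splitting $u\in U$ into channels and using convexity gives $\mathbb E\sum_i\|P_i^gu\|^4\le\kappa\|u\|^4$. By iteration, $\mathbb E\sum_\omega\|A_\omega u\|^4\le\kappa^k\|u\|^4$. For an orthonormal basis $e_1,\dots,e_N$ of $U$ we have $\|A\|^4\le N\sum_j\|Ae_j\|^4$. Hence

$$
\mathbb E\sum_\omega\|A_\omega\|^4\le N^2\kappa^k.
$$

Let $T$ be a top unit eigenvector of $\bar Q\ge0$, and define $B_\omega$ from $(P_i')$ in the same way as $A_\omega$. By Cauchy–Schwarz and (2) for $B_\omega$,

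$$
\|\bar Q\|^k=\mathbb E\sum_\omega\big\langle(B_\omega^*\otimes I\otimes I)T,\ (I\otimes A_\omega\otimes A_\omega)T\big\rangle\le N\kappa^{k/2}.
$$

Take $k$-th roots and let $k\to\infty$. ∎

*Proof of Proposition 2.1.* We use the Hermite expansion, which Shayestehfar (2026) applies to exactly equivariant layers. It identifies square-integrable maps $F:U\to W$ isometrically with sequences $T_m\in W\otimes\operatorname{Sym}^mU$. For a unit vector $u$, the tensor $w\otimes u^{\otimes m}$ corresponds to $w\,h_m(\langle u,x\rangle)$, where $h_m$ is the normalized Hermite polynomial.

The action $F\mapsto gF(g^{-1}\cdot)$ becomes the tensor action. If $\Pi$ projects onto invariant tensors, then

$$
\mathcal N(F)=\sum_{m\ge2}\|T_m\|^2,\qquad \mathcal E(F)=\sum_{m\ge0}\big(\|T_m\|^2-\|\Pi T_m\|^2\big). \tag{3}
$$

*Lower bound.* If $F$ is blockwise, then $T_m$ is fixed by the projection $Q_m=\sum_iP_i'\otimes P_i^{\otimes m}$. For $m\ge2$ we have $Q_m\le Q_2\otimes I$. Since $\Pi T_m$ is invariant, Lemma A.1 gives $\|Q_m\Pi T_m\|^2\le\sqrt\kappa\,\|\Pi T_m\|^2$. Therefore

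$$
\|\Pi T_m\|^2=\langle Q_m\Pi T_m,T_m\rangle\le\kappa^{1/4}\|\Pi T_m\|\,\|T_m\|.
$$

By (3), $\mathcal E(F)\ge(1-\sqrt\kappa)\,\mathcal N(F)$.

*Upper bound.* Take $W=U=V$ and $Q=\sum_iP_i^{\otimes4}$, and now let $\bar Q=\mathbb E_g\,g^{-1}Qg$. Let $v$ attain $\kappa$. Every probability vector satisfies $\sum p_i^4\ge(\sum p_i^2)^3$, so Jensen's inequality gives $\langle v^{\otimes4},\bar Qv^{\otimes4}\rangle\ge\kappa^3$.

Put $\Omega=\mathbb E\,x^{\otimes4}$. Then $\langle\Omega,u^{\otimes4}\rangle=3\|u\|^4\ge\langle v,u\rangle^4$ for all $u$. Since $\bar Q^kv^{\otimes4}=\mathbb E\sum_\omega(A_\omega v)^{\otimes4}$, it follows that

$$
\langle\bar Q^k\Omega,v^{\otimes4}\rangle\ge\langle v^{\otimes4},\bar Q^kv^{\otimes4}\rangle\ge\kappa^{3k}
$$

for every $k$.

The space of invariant symmetric tensors contains $\Omega$ and is preserved by $\bar Q$. It therefore contains a unit eigenvector $T$ with eigenvalue $\theta\ge\kappa^3$. The tensor $QT$ defines a blockwise map of Hermite degree three, with $\|QT\|^2=\theta$ and $\Pi QT=\theta T$. By (3), its ratio is $1-\theta$. ∎

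## B Lower Bound of Rotation Equivariance Error

### B.1 An Invariant Pseudometric

Let $\mathcal P$ have size at most $b$, and assume $n(V)\ge2b$. Let $v$ attain $\kappa=1-\eta$. Put $p_i(g)=\|P_igv\|^2$, and let $\iota(g)$ be the first index maximizing $p_i(g)$. Since $\max_ip_i\ge\sum_ip_i^2$,

$$
\mathbb E_g\,p_{\iota(g)}(g)\ge1-\eta. \tag{4}
$$

Define

$$
\delta(h,h')=\mu\{g:\iota(gh)\ne\iota(gh')\}.
$$

This is a left-invariant pseudometric on $G$. It is continuous because translation is continuous in $L^1(G)$.

**Lemma B.1.** *If $\eta\le1/8$, then $\delta(e,z)\ge3/8$ for some $z\in G$.*

*Proof.* The operator $\rho=\mathbb E_g(gv)(gv)^*$ has trace one and invariant eigenspaces, so $\|\rho\|\le1/n(V)$. By (4),

$$
\mu\{\iota=i\}\le\operatorname{tr}(P_i\rho)+\eta\le5/8.
$$

Hence $\mathbb E_h(1-\delta(e,h))=\sum_i\mu\{\iota=i\}^2\le5/8$. ∎

The next lemma is a dimension count in the spirit of Nayak (1999).

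**Lemma B.2.** *Let $k\ge1$ be an integer with $k\eta\le1/16$. Every probability measure $\nu$ on $\{h:\delta(e,h)\le1/4\}$ satisfies*

$$
\iint e^{-k\delta(h,h')}\,d\nu(h)\,d\nu(h')\ge\frac1{6b}.
$$

*Proof.* Put $M=\mathbb E_gP^g_{\iota(g)}$, so that $0\le M\le I$. By (4),

$$
\langle hv,Mhv\rangle=\mathbb E_g\,p_{\iota(g)}(gh)\ge1-\eta-\delta(e,h),
$$

$$
\|v-M^kv\|^2\le\langle v,(I-M^k)v\rangle\le k\eta .
$$

Take independent Haar elements $g_0,\dots,g_k$. Set $P=P^{g_0}_{\iota(g_0)}$ and $\omega(h)=(\iota(g_1h),\dots,\iota(g_kh))$. The identity $P^g_{\iota(gh)}=hP^{gh}_{\iota(gh)}h^{-1}$ gives $\mathbb EA_{\omega(h)}=hM^kh^{-1}$. Consequently,

$$
Z:=\mathbb E\int\langle hv,PA_{\omega(h)}hv\rangle\,d\nu(h)=\int\langle Mhv,hM^kv\rangle\,d\nu(h)\ge1-\tfrac1{16}-\tfrac14-\tfrac14=\tfrac7{16}.
$$

Put $\nu_\omega=\nu\{h:\omega(h)=\omega\}$. By (2), $\sum_\omega\|PA_\omega\|_{\rm HS}^2=\operatorname{rank}P\le b$. Cauchy–Schwarz then gives

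$$
Z^2\le\Big(\mathbb E\sum_\omega\nu_\omega\|PA_\omega\|_{\rm HS}\Big)^2\le b\,\mathbb E\sum_\omega\nu_\omega^2=b\iint(1-\delta)^k\,d\nu\,d\nu .
$$

Finally, $(7/16)^2>1/6$ and $1-\delta\le e^{-\delta}$. ∎

### B.2 Quadratic Growth on SO(3)

The following separation argument is modeled on the theory of ends of groups. Benjamini et al. (2017) use related arguments for transitive graphs. We need the classical fact that $\mathbb S^3$ is *unicoherent*: two closed connected sets that cover it have connected intersection (Kuratowski, 1968).

**Lemma B.3.** *Let $\delta$ be a continuous left-invariant pseudometric on* SO(3) *with $\delta(e,z)\ge3/8$ for some $z$. For every integer $k\ge1$ there is a probability measure $\nu$ on $\{\delta(e,\cdot)\le1/4\}$ that gives each closed $\delta$-ball of radius $r$ mass at most $(16r+1/k)^2$.*

*Proof.* Pull $\delta$ back to $G=\mathrm{SU}(2)=\mathbb S^3$. It suffices to construct $\nu$ there. We claim that for each $t\in[1/8,1/4]$, the level set $\{\delta(e,\cdot)=t\}$ contains a compact connected set $\Sigma_t$ of $\delta$-diameter at least $1/8$.

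Let $A$ be the component of $e$ in $\{\delta(e,\cdot)\le t\}$, and let $O$ be the component of $z$ in $G\setminus A$. The closed sets $\bar O$ and $G\setminus O$ are connected. For the latter, this holds because every other component of $G\setminus A$ has nonempty boundary in $A$. By unicoherence, their intersection $\Sigma=\partial O$ is connected. Local connectedness gives

$$
\Sigma\subset\partial A\subset\{\delta(e,\cdot)=t\}.
$$

Name the two closed sets $K_1,K_2$ so that $\mu(K_1)\le\mu(K_2)$. One of $e,z$ lies in $K_1$. Call it $y$, and note that $\delta(y,\Sigma)\ge1/8$.

Suppose that $\Sigma$ has diameter less than $1/8$, and choose $g$ with $y\in g\Sigma$. The connected set $g\Sigma$ misses $\Sigma$, so it lies in $K_1\setminus\Sigma$. The connected set $K_2$ therefore misses $g\Sigma$, and lies in one of the two disjoint open sets $g(K_j\setminus\Sigma)$. Since $K_2$ is closed and not open, the difference is a nonempty open set. Thus $\mu(K_2)<\mu(K_j)\le\mu(K_2)$, a contradiction. This proves the claim.

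For $1\le a\le k$, put $t_a=\frac18+\frac a{8k}$ and choose an endpoint $y_a$ of a diameter of $\Sigma_{t_a}$. By connectedness, for $1\le a'\le k$ there is $h_{a,a'}\in\Sigma_{t_a}$ with $\delta(y_a,h_{a,a'})=a'/(8k)$. Let $\nu$ be uniform on these $k^2$ points.

By the triangle inequality, a ball of radius $r$ admits at most $16rk+1$ values of $a$. For each of them it admits at most $16rk+1$ values of $a'$. ∎

*Proof of the lower bound in Theorem 2.1.* Take $k=\lceil58\sqrt b\rceil\le59\sqrt b$ and suppose that $k\eta\le1/16$. The three lemmas, together with

$$
e^{-k\delta}=\int_0^\infty e^{-t}\,\mathbf 1_{\{\delta\le t/k\}}\,dt, \tag{5}
$$

give

$$
\frac1{6b}\le\frac1{k^2}\int_0^\infty e^{-t}(16t+1)^2\,dt=\frac{545}{k^2}.
$$

So $k^2\le3270\,b$, which contradicts $k^2\ge3364\,b$. Hence $\eta>1/(944\sqrt b)$. Proposition 2.1 gives $\gamma\ge\eta/2>1/(2000\sqrt b)$. ∎

## C Error Bound of Sectoral Block Shrinkage

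We prove Theorem 2.2. If $\theta$ is the angle between $z$ and $w$, the formula $d^\ell_{\ell\ell}(\theta)=\cos^{2\ell}(\theta/2)$ gives

$$
\operatorname{tr}(E_zE_w)=2\cos^{4\ell}(\theta/2)+2\sin^{4\ell}(\theta/2). \tag{6}
$$

For independent uniform $z,w$, the variable $t=\sin^2(\theta/2)$ is uniform on $[0,1]$ and independent of $z$. Also, $\|z-w\|=2\sqrt t$.

**Block Size.** Each piece of the sphere lies in a cap of chordal radius $\sqrt3s$, which has area $3s^2/4$. Each cell thus has area at most $b/(2n)$, and $\operatorname{tr}\Lambda_i\le b/2$. So $\Lambda_i$ has fewer than $b$ eigenvalues above $1/2$.

**Boundary Estimate.** Put

$$
D=\sum_i\operatorname{tr}(\Lambda_i-\Lambda_i^2)=\sum_{i\ne j}\operatorname{tr}(\Lambda_i\Lambda_j).
$$

Area laws for such traces on a fixed domain are known (Charles & Estienne, 2020). We need a bound uniform in the cell size.

If $z,w$ lie in different cells, then some coordinate of $z$ is within $2\sqrt t$ of $s\mathbb Z\cap[-1,1]$. Each coordinate is uniform on $[-1,1]$. Given $t$, this event therefore has probability at most $3(2/s+1)\,2\sqrt t\le18\sqrt t/s$. By (6), antipodal symmetry and Jensen's inequality,

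$$
D\le\frac{18n^2}s\int_0^1\sqrt t\,(1-t)^{n-1}dt\le\frac{18n}{s\sqrt{n+1}}\le\frac{32n}{\sqrt b}.
$$

**Orthogonalization.** The retained eigenvalues satisfy $\sum_ja_j\ge n-2D$. There are two cases.

- If all eigenvalues above $1/2$ are retained, each discarded eigenvalue satisfies $a\le2a(1-a)$. Their total is at most $2D$.
- Otherwise the $n$ largest are retained. The eigenvalues of all the $\Lambda_i$ lie in $[0,1]$ and sum to $n$. Hence the $n$ largest have sum at least $\sum a^2=n-D$.

Since $XX^*\le\sum_i\Lambda_i=I$,

$$
\sum_j\sqrt{a_j}\langle o_j,u_j\rangle=\operatorname{tr}|X|\ge\operatorname{tr}|X|^2=\sum_ja_j .
$$

Using $y^2\ge2y-1$, we obtain $\sum_i\operatorname{tr}(\Lambda_iP_i)\ge\sum_ja_j\langle o_j,u_j\rangle^2\ge n-4D$. Thus

$$
\Delta:=\sum_i\operatorname{tr}\big(\Lambda_i(I-P_i)\big)\le128\,n/\sqrt b. \tag{7}
$$

**Equivariance Error.** Let $\mathcal H$ be the Hilbert space of fields $y(z)\in\operatorname{ran}E_z$ with squared norm $\frac n2\int\|y(z)\|^2dz$. Rotations act by $(gy)(z)=g\,y(g^{-1}z)$. Define $J,K:H_\ell\to\mathcal H$ by

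$$
(Jx)(z)=E_zx,\qquad (Kx)(z)=E_zP_ix\quad\text{for }z\in C_i.
$$

Then $J$ is an equivariant isometry, $\|K\|\le1$, and $\|J-K\|_{\rm HS}^2=\Delta$.

Let $S$ apply $S_\lambda$ at each $z$. This map is equivariant and 1-Lipschitz, and it fixes zero. Hence $F_\lambda=K^*SK$ is 1-Lipschitz and $\Psi=J^*SJ$ is exactly equivariant.

The infinite-dimensional representation $\mathcal H$ is induced from the weight-$\ell$ plane of SO(2). By Frobenius reciprocity, it contains only degrees at least $\ell$.

Let $y$ be a random vector in $H_\ell$ or $\mathcal H$ with invariant law. Every positive eigenvalue of $\mathbb E\,yy^*$ then has multiplicity at least $n$. So for every Hilbert–Schmidt operator $L$,

$$
\mathbb E\|Ly\|^2\le\|L\|_{\rm HS}^2\,\mathbb E\|y\|^2/n .
$$

Apply this to $x$ and to $SJx$ in the decomposition

$$
F_\lambda(x)-\Psi(x)=K^*(SKx-SJx)+(K-J)^*SJx .
$$

Together with (7), it gives

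$$
\mathbb E\|F_\lambda(x)-\Psi(x)\|^2\le\frac{4\Delta}n\,\mathbb E\|x\|^2\le\frac{512}{\sqrt b}\,\mathbb E\|x\|^2. \tag{8}
$$

Applying (8) to $x$ and to $gx$ proves the error bound.

**Nonlinearity.** On $\mathbb R^2$, the cubic Hermite component of $S_\lambda$ is O(2)-equivariant, so it is a multiple of $(\|y\|^2-4)y$. Its tensor is $\alpha_\lambda\mathbb E\,u^{\otimes4}$, with $u$ uniform on the unit circle.

To see that $\alpha_\lambda\ne0$, let $r$ be the norm of a standard planar Gaussian and put $\psi(r)=(1-\lambda/r)_+$. The function $\psi$ is nondecreasing and nonconstant, and $\mathbb E\,r^2(r^2-4)=0$. Hence

$$
\mathbb E\,\psi(r)r^2(r^2-4)=\mathbb E\,(\psi(r)-\psi(2))\,r^2(r^2-4)>0 .
$$

The cubic tensor of $\Psi$ is therefore $\alpha_\lambda\frac n2\mathbb E\,u^{\otimes4}$, where $z$ is uniform and $u$ is a uniform unit vector of $\operatorname{ran}E_z$. Let $u'$ be an independent copy of $u$. By (3), Jensen's inequality and (6),

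$$
\mathcal N(\Psi)\ge\frac{\alpha_\lambda^2n^2}4\,\mathbb E\langle u,u'\rangle^4\ge\frac{\alpha_\lambda^2n^2}4\iint\Big(\frac{\operatorname{tr}E_zE_w}4\Big)^2dz\,dw\ge\frac{\alpha_\lambda^2n^2}{16(4\ell+1)}\ge\frac{\alpha_\lambda^2n}{32}.
$$

Since $\sqrt{\mathcal N}$ is a distance to a subspace, (8) gives

$$
\sqrt{\mathcal N(F_\lambda)/n}\ge|\alpha_\lambda|/\sqrt{32}-\sqrt{512}\,b^{-1/4}.
$$

This proves the last assertion. ∎

## D Error Bound in the Wigner Basis

*Proof of Theorem 3.1.* By Proposition 2.1, it suffices to show that $\kappa\le2/\sqrt{n(V)}$. The $P_m$ preserve every invariant subspace, so by convexity we may assume $V=H_\ell$. Put $n=2\ell+1$ and complexify.

For a real unit vector $v$, the numbers $q_m=|\langle Y_m^\ell,gv\rangle|^2$ satisfy $q_m=q_{-m}$. Let $Z$ project $H_\ell\otimes H_\ell$ onto total weight zero. Then

$$
\sum_{m\ge0}\|P_mgv\|^4\le2\sum_{m=-\ell}^{\ell}q_mq_{-m}=2\|Z(gv\otimes gv)\|^2 .
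$$

Let $R_j$ project onto the degree-$j$ component of $H_\ell\otimes H_\ell$. Each component has one weight-zero direction, so the rotation average of $Z$ is $\sum_jR_j/(2j+1)$.

The weights $a_j=\|R_j(v\otimes v)\|^2$ sum to one. Schur's lemma gives $a_j\le\operatorname{tr}\big(R_j(vv^*\otimes I)\big)=(2j+1)/n$. With $\tau=2\sqrt n$, we conclude that

$$
\sum_j\frac{a_j}{2j+1}\le\frac1\tau+\frac1n\sum_{j\ge0}\Big(1-\frac{2j+1}\tau\Big)_+\le\frac1\tau+\frac\tau{4n}=\frac1{\sqrt n}.
$$

Finally, an isotropic covariance $\Sigma$ commutes with all rotations, and hence with every $P_m$. Applying the result to $F\circ\Sigma^{1/2}$ proves the last assertion. ∎

## E Error Bounds for Semisimple Groups

We use Theorem 1.2 of Machado (2024) in the following form. For every $0<\sigma<d$ there is $\alpha>0$ such that $\mu(A^2)\ge2^\sigma\mu(A)$ for all compact $A\subset G$ with $\mu(A)\le\alpha$. Here $A^2$ is the product set. Constants below may depend on $G$.

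*Proof of the lower bound in Theorem 3.2.* Use the notation of Appendix B.1. We may assume $\eta\le1/16$. Let $B_r=\{\delta(e,\cdot)\le r\}$, so that $B_r^2\subset B_{2r}$.

By Lemma B.1 and connectedness, there are points at distances $0,3r,6r,\dots$ from $e$, up to $3/8$. Their balls of radius $r$ are disjoint, so $\mu(B_r)\le8r$.

Put $r_0=\min(\alpha/8,1/4)$, and let $\nu$ be normalized Haar measure on $B_{r_0}$. Iterating Machado's inequality shows that every ball of radius $r$ has $\nu$-mass at most $(2r/r_0)^\sigma$.

Lemma B.2 and (5), with $k=\lfloor1/(16\eta)\rfloor$, now give $1/(6b)\le C_\sigma k^{-\sigma}$. Hence $\gamma\ge\eta/2\ge c_\sigma b^{-1/\sigma}$ for every $\sigma<d$. ∎

*Proof of the upper bound.* Let $\mathcal M=G/H$ have dimension $d$. Fix an invariant Riemannian metric, a smooth triangulation and an integer $q\ge1$. Let $N$ be a large integer and put $L=N^q$.

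Choose a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. For small $t$, let $v_{t,y}$ be the function $\chi(\operatorname{dist}(\cdot,y)^2/t^2)$, normalized in $L^2(\mathcal M)$. Then $gv_{t,y}=v_{t,gy}$.

In each simplex, take the cubes of a coordinate grid of side $Lt$ that lie inside it. For all sufficiently small $t$, the function $v_{t,y}$ is supported in a single cube, except for a set of centers $y$ of measure $O(1/L)$.

Subdivide each cube into cubes of side $t/N$. Let $V_i$ consist of the functions supported in the $i$-th large cube that are polynomials of degree less than $q$ on each small cube. These spaces are mutually orthogonal, and

$$
\dim V_i\le C_qN^{(q+1)d}.
$$

The $q$-th derivatives of $v_{t,y}$ are $O_q(t^{-q-d/2})$, and its support has diameter $O(t)$. By Taylor's theorem, if $v_{t,y}$ is supported in the $i$-th cube, its distance to $V_i$ is $O_q(N^{-q})=O_q(1/L)$.

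Given a large $b$, take the largest $N$ with $C_qN^{(q+1)d}\le b$. A semisimple group has only finitely many irreducible representations of dimension less than $2b$. Their isotypic components span a finite-dimensional subspace of $L^2(\mathcal M)$, whereas $v_{t,y}\to0$ weakly as $t\to0$.

Fix $y$ and take $t$ small enough. The Peter–Weyl theorem then provides a finite-dimensional invariant subspace $Y$ with $n(Y)\ge2b$, and a unit vector $v\in Y$ within $1/L$ of $v_{t,y}$.

For large $p$, extend the inclusion of $Y$ as the first summand of $V=Y^{\oplus p}$ to a linear isometry $Y+\sum_iV_i\to V$. The extension need not be equivariant. The images of the $V_i$, completed by lines, form a block system of size at most $b$.

For all $g$ outside a set of measure $O(1/L)$, the vector $gv$ lies within $O_q(1/L)$ of one block. Hence $1-\kappa=O_q(1/L)$, and Proposition 2.1 gives

$$
\gamma_G(b)\le C_q'\,b^{-\frac q{(q+1)d}} .
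$$

Since $q$ is arbitrary, this completes the proof. ∎
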